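# Estimation of threshold auto-regressive models with many components and unobserved switching variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** A threshold auto-regressive (TAR) model is normally fitted after its switching variable has been named, and naming it is often the hardest part of the analysis. We show that this step can be skipped when the series has many components. We study sparse $p$-dimensional TAR models in which every coefficient has its own thresholds and responds to one of several unobserved switching variables. These variables need not be stationary, Markov or mixing, and they may depend on current and future innovations. From $n$ observations, a deterministic polynomial-time procedure estimates the whole path of transition matrices. For bounded row sparsity, its mean squared error per equation is $1/n+1/p$ up to logarithmic factors. This rate is minimax, and when $p\ge n$ it could not be improved by observing the switching variables. No minimum jump size is needed, and the thresholds may far outnumber the observations. Under identifiability conditions, the procedure also finds the number of switching variables and reconstructs each of them, up to a monotone transformation, with mean absolute error of the same order.

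**Keywords and phrases:** Non-linear time series, high-dimensional time series, latent switching variable, endogenous switching, minimax estimation.

## 1. Introduction

In a threshold auto-regressive (TAR) model [19], the coefficients are step functions of a switching variable. The classical theory, both univariate [3] and multivariate [20], takes this variable as given. In applications it is usually a guess. Output growth, unemployment and inflation are all plausible drivers of an economic system, and the true driver may never have been recorded.

Zhang, Safikhani, Tank and Shojaie [24] introduced a high-dimensional TAR model in which different coefficients change at different thresholds. They proved consistency of a fused lasso procedure when the switching variable is observed and $\beta$-mixing. Their Assumption A4 requires the number of non-zero coefficients, summed over all equations and regimes, to be $o(\sqrt n)$. They close by asking for a data-driven way to identify the switching variable.

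Existing answers restrict what that variable can be. One approach selects it from observed candidates, or builds it from them [5, 15, 22]. Lee et al. [12] allow an index of factors estimated from an auxiliary panel, in a regression with two regimes. Another approach treats the regime as a hidden Markov chain with finitely many states [10], which Li et al. [13] extend to high dimensions. Recent single-trajectory bounds for switched non-linear systems take the modes as observed [21]. Dependence between the switching variable and the innovations is a separate difficulty, even when the variable is observed [23].

In this paper we show that, with many components, neither a list of candidates nor a model for the switching variable is needed. A coefficient with threshold $r$ gives a noisy answer to the question of whether $z_t>r$. Many coefficients with different thresholds therefore locate $z_t$, as the items of a Guttman scale locate a respondent [9]. We do not know which coefficients switch, at what levels or in which direction, nor which variable each one follows. Nevertheless:

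1. The path of transition matrices can be estimated in polynomial time at the rate $1/n+1/p$, up to logarithms (Theorem 1).
2. The switching variables can be counted and reconstructed (Theorem 2). The classical rate $1/n$ for a threshold [3] acquires a counterpart, the rate $1/p$ for the switching variable.
3. The term $1/n$ is unavoidable even if the switching variables are observed, and the term $1/p$ is unavoidable if they are not (Theorem 3).

The closest mathematical work is on statistical seriation, where an $n\times p$ matrix with shape-constrained columns is observed in noise after its rows have been permuted. Flammarion et al. [6] obtained the rate $1/n+1/p$ for columns with few steps by exhaustive search. They also noted that the permutation costs nothing when $p\ge n$. In polynomial time, Pilliat et al. [17] attain $n^{-2/3}+1/p$ for increasing columns, following work of Liu and Moitra [14]. Graf et al. [7] attain $1/n+1/p$ for matrices that are monotone in both directions and take finitely many values. In these papers the entries are observed directly and there is one row order. Here $p^2$ coefficients are seen through $p$ responses per time point, the regressors are generated by the process, and there may be several orders, all depending on the noise.

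Our proofs address two challenges. The first is dependence. We freeze the regime sequence, which turns the model into a linear process, and take a union bound over all sequences. The logarithm of their number is nearly linear in $n$, which is affordable because there are $np$ observations. The second challenge is computation. We show that any pilot estimate can be turned into a family of time-by-coefficient rectangles of small total perimeter, on each of which the remaining error has nearly low rank. A greedy regression on these rectangles then removes most of that error.

Section 2 defines the model, Section 3 describes the procedure, and Section 4 states the results. Section 5 covers tuning and computation, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. TAR formulation with unobserved switching variables

We observe $x_{1-K},\dots,x_n\in\mathbb R^p$ satisfying

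$$x_t=A(z_t)Y_t+\Sigma(z_t)^{1/2}\epsilon_t,\qquad Y_t=(x_{t-1}',\dots,x_{t-K}')',\qquad t=1,\dots,n. \tag{1}$$

The vectors $z_t\in\mathbb R^q$ are not observed, and $q$ is unknown. The functions $A$ and $\Sigma$ are deterministic and unknown.

A *coefficient* is an index $c=(i,k)\in[p]\times[pK]$, and it belongs to *equation* $i$. Each entry of $A$ has the form

$$A_c(z_t)=a_c(z_{t,g(c)}),$$

where $g(c)\in[q]$ and $a_c$ is a left-continuous step function. The jump points of $a_c$ are its *thresholds*, and $c$ is *switching* if it has at least one. Together the thresholds cut $\mathbb R^q$ into a grid of $m$ *regimes*, and $\Sigma$ is constant on each regime. For $q=1$ this is the model of [24].

Next we fix notation. For vectors and matrices, $\|\cdot\|$ is the Euclidean or Frobenius norm. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The indicator vector of a set $U$ is $1_U$. The *level sets* of a vector $v$ are the non-empty sets $\{t:v_t\ge u\}$ and $\{t:v_t\le u\}$.

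One integer $L\ge100$ will bound all secondary quantities, such as the row sparsity and $\log(np)$. **We write $a\lesssim b$ if $a\le L^Cb$ for a universal constant $C$.**

## 3. Estimation without the switching variables

The procedure starts from the estimate zero and performs $L$ rounds. Each round improves the current estimate $\tilde\Theta$ in three steps. Alternating an approximate projection with an approximate descent step is a familiar scheme in model-based compressed sensing [11].

### 3.1. Reparametrization of the model

An *array* $\Theta$ is a sequence of $p\times pK$ matrices $\Theta_1,\dots,\Theta_n$. We also view it as a matrix with one row for each time $t$ and one column $\Theta_c\in\mathbb R^n$ for each coefficient $c$. The target is $\Theta^*_t=A(z_t)$.

A *design* is a list of non-empty rectangles $\mathcal T\times\mathcal C$, where $\mathcal T$ is a set of times and $\mathcal C$ a set of coefficients. Its *size* is the sum of $|\mathcal T|+|\mathcal C|$ over the list. Its *span* consists of the arrays in which each column $\Theta_c$ is a linear combination of the vectors $1_{\mathcal T}$ from rectangles with $c\in\mathcal C$. Its *fit* is the minimizer over the span of

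$$F(\Theta)=\mathrm{RSS}(\Theta)+\|\Theta\|^2/n,\qquad \mathrm{RSS}(\Theta)=\sum_{t=1}^n\|x_t-\Theta_tY_t\|^2. \tag{2}$$

Computing the fit takes one ridge regression per equation. The *score* at $\Theta$ is the array $G=-\frac12\nabla F(\Theta)$, that is,

$$G_{t,(i,k)}=(x_t-\Theta_tY_t)_i\,Y_{t,k}-\Theta_{t,(i,k)}/n .$$

### 3.2. Screening and quantization

In Step 1 we keep, in each equation, the $\min(L,pK)$ coefficients with the largest $\|\tilde\Theta_c\|$. Call the resulting set $\mathcal S$.

For $c\in\mathcal S$, let $\bar\Theta_c$ be a nearest vector to $\tilde\Theta_c$ with at most $L+1$ distinct values $\ell_{c0}<\ell_{c1}<\cdots$. For $j\ge1$, define gaps and binary patterns by

$$\delta_{cj}=\ell_{cj}-\ell_{c,j-1},\qquad b_{cj}=\big(I(\bar\Theta_{tc}\ge\ell_{cj})\big)_{t\le n}.$$

For integers $j\ge1$ and $s\ge0$, *layer* $(j,s)$ is the binary matrix whose columns are the $b_{cj}$ with $2^s/n<\delta_{cj}\le2^{s+1}/n$.

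### 3.3. Reordering

In Step 2 we treat each layer $B$ separately. Let $y_1,\dots,y_a$ be its rows and let $d$ denote Hamming distance. For each $h\in[a]$ we form a candidate matrix as follows.

1. Let $\rho_t$ be the smallest radius for which $\mathcal N_t=\{t':d(y_t,y_{t'})\le\rho_t\}$ has at least $h$ members.
2. Scan the rows by increasing $\rho_t$. If an earlier landmark lies within distance $4\rho_t$ of row $t$, assign $t$ to it. Otherwise make $t$ a landmark, assigned to itself.
3. Replace each row by the row of its landmark. Order the landmarks by a depth-first traversal of their minimum spanning tree, and list the rows landmark by landmark.

We add the $a$ candidates that repeat a single row of $B$. We then form the same candidates with the roles of rows and columns exchanged.

The *length* of a candidate is the sum of the distances between its consecutive rows, or its consecutive columns in the exchanged case. Put $S=L^2(n+p)$. Among the candidates of length at most $62S$, let $B^0$ be the closest to $B$.

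Suppose $B^0$ comes with a row order; the other case is symmetric. Halve the ordered rows recursively, which gives a binary tree of intervals. Cut each column into the maximal tree intervals on which it is constant. Group the pieces that have the same interval and the same value. This partitions $B^0$ into constant rectangles.

The *initial design* consists of these rectangles from all layers, together with $[n]\times\mathcal S$.

### 3.4. Estimation of auto-regressive parameters

In Step 3 we enlarge the design $R$ times. Each time, we compute the current fit and its score $G$, and make the following additions.

- **Local splits.** For each rectangle $\mathcal T_a\times\mathcal C_a$ of the initial design, let $G_a$ be the corresponding submatrix of $G$. Among the level sets of a leading left singular vector of $G_a$, let $U_a$ maximize $\|1_U'G_a\|/\sqrt{|U|}$. Add $U_a\times\mathcal C_a$.
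- **One global split.** Define the seminorm $N$ by $N(v)^2=\sum_i\max_k\langle v,G_{(i,k)}\rangle^2$. Among the level sets of all columns of $G$, let $U$ maximize $N(1_U)/\sqrt{|U|}$. Add $U\times\{(i,k_i):i\le p\}$, where $k_i$ attains the $i$-th maximum in $N(1_U)$.

Both additions use the scores as trial switching variables. The global split finds coefficients that screening has missed.

Let $\Theta$ be the fit after the last enlargement. The round returns $\Pi\Theta$, where $\Pi$ truncates the singular values of each $\Theta_t$ at $L$. The output of the last round is our estimator $\hat\Theta$.

### 3.5. Reconstruction of the switching variables

Replace each $\hat\Theta_c$ by a nearest vector with at most two values. Retain $c$ if there are two values, they differ by at least $1/(2L)$, and each is taken at least $n/(2L)$ times. Let $b_c$ be the indicator vector of the larger value.

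For retained $c$ and $c'$, form the $2\times2$ table of $(b_c,b_{c'})$. Set $s_{cc'}=0$ if all four counts are at least $n/(2L)$. Set $s_{cc'}=1$ if an off-diagonal count is smaller than this, and $s_{cc'}=-1$ otherwise.

While there are distinct $c,c',c''$ with $s_{cc'}s_{cc''}\ne0$ and $s_{c'c''}\ne s_{cc'}s_{cc''}$, delete all three. Afterwards $s_{cc'}\ne0$ is an equivalence relation. Let $\hat{\mathcal C}_1,\dots,\hat{\mathcal C}_{\hat q}$ be its classes with more than $\beta$ members, where $\beta$ is specified in Section 4.

In each such class choose a member $c_0$. Put $\hat I_{\cdot c}=b_c$ if $s_{cc_0}=1$, and $\hat I_{\cdot c}=1-b_c$ otherwise. The reconstructed switching variables are

$$\hat J_{tg}=\sum_{c\in\hat{\mathcal C}_g}\hat I_{tc}.$$

## 4. Theoretical properties

We make the following assumptions.

**Assumption A1.** *The entries of $\epsilon_1,\dots,\epsilon_n$ are independent of each other and of $Y_1$. They have mean zero, variance one and sub-Gaussian norm at most $L$. The eigenvalues of every $\Sigma(z)$ lie in $[1/L,L]$.*

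**Assumption A2.** *The numbers $K$, $q$, $\log(np)$ and $\sup_z\|A(z)\|_{\rm op}$ are at most $L$. Each equation has at most $L$ coefficients that are not identically zero. Each coefficient has at most $L$ thresholds.*

**Assumption A3.** *One of the following holds.*

*(a) Every $a_c$ is monotone, in a direction that may depend on $c$.*

*(b) We have $q=1$, and the line can be divided into at most $L$ intervals on each of which every $a_c$ is monotone.*

**Assumption A4.** *The observations satisfy $|x_{t,i}|\le L$ for all $i$ and $1-K\le t\le n$. Every switching coefficient satisfies $n^{-1}\sum_tA_c(z_t)^2\ge1/L$.*

No independence between $\{z_t\}$ and $\{\epsilon_t\}$ is assumed.

Assumption A3(a) is automatic if each coefficient has at most one threshold. For $q=1$, Assumption A3(b) holds if all thresholds lie in $[l,u]$ and those of any one coefficient are more than $(u-l)/(L-2)$ apart. Thresholds of different coefficients may be arbitrarily close.

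Assumption A4 is an event. Its first part holds with high probability in stable models under any switching rule (Lemma 10). Its second part concerns the size of a coefficient, so the jumps themselves may be arbitrarily small. It is used only to find the unknown support.

**Theorem 1.** *There are universal integers $C_1,C_2$ with the following property. Suppose A1–A3 hold, and take $R=L^{C_1}$. Then there is an event $\Omega$ of probability at least $1-e^{-(n+p)}$ on which A4 implies*

$$\frac1{np}\sum_{t=1}^n\|\hat\Theta_t-A(z_t)\|^2\le L^{C_2}\Big(\frac1n+\frac1p\Big). \tag{3}$$

Consider a stable model in which $K$, $q$, the row sparsity and the other constants are fixed. Then $L$ can be taken of order $\log(np)$, and (3) is the rate $1/n+1/p$ up to logarithms. The numbers of non-zero coefficients and of thresholds can both be of order $p$, with $p$ any power of $n$. In particular, no regime needs to be visited twice.

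The model depends on a switching variable only through the thresholds that it exceeds. Let $\mathcal C_g$ be the set of switching coefficients with $g(c)=g$. When each has a single threshold $r_c$, put

$$I_{tc}=I(z_{t,g(c)}>r_c),\qquad J_{tg}=\sum_{c\in\mathcal C_g}I_{tc}.$$

Thus $J_{tg}$ is a non-decreasing function of $z_{t,g}$ that carries all of its effect on the system. The direction of a variable is not identifiable. *Reversing* variable $g$ means reversing its order and replacing $I_{tc}$ by $1-I_{tc}$ for all $c\in\mathcal C_g$. Set $\beta=L^{C_2+5}(1+p/n)$.

**Assumption A5.** *Each switching coefficient has one threshold and a jump of size at least $1/L$. Each value of $I_{\cdot c}$ occurs at least $n/L$ times. If $g(c)\ne g(c')$, each of the four values of $(I_{\cdot c},I_{\cdot c'})$ occurs at least $n/L$ times. Finally, $|\mathcal C_g|>4\beta$ for every $g$.*

The condition on pairs says that two switching variables are not monotone functions of each other. They may be strongly correlated.

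**Theorem 2.** *In the setting of Theorem 1, suppose that $\Omega$ occurs and that A4 and A5 hold. Then $\hat q=q$. After relabelling the variables and reversing some of them,*

$$\sum_g|\hat{\mathcal C}_g\triangle\mathcal C_g|\le4\beta,\qquad \sum_g\sum_{c\in\hat{\mathcal C}_g\cap\mathcal C_g}\sum_t|\hat I_{tc}-I_{tc}|\lesssim n+p, \tag{4}$$

*and*

$$\frac1{np}\sum_{g}\sum_t|\hat J_{tg}-J_{tg}|\lesssim\frac1n+\frac1p. \tag{5}$$

*Suppose also that, for some $g$, the values $z_{t,g}$ are distinct with ranks $\pi_t$, and that*

$$|J_{tg}-J_{t'g}|\ge\frac{p}{Ln}|\pi_t-\pi_{t'}|-L\Big(1+\frac pn\Big)\quad\text{for all }t,t'. \tag{6}$$

*Then the ranks $\hat\pi_t$ of $\hat J_{tg}$, with ties broken arbitrarily, satisfy $n^{-1}\sum_t|\hat\pi_t-\pi_t|\lesssim1+n/p$.*

Condition (6) says that the thresholds are spread over the range of the variable. When it holds with $p\ge n$ and $L$ logarithmic, the unobserved values are sorted to within a polylogarithmic number of positions on average.

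Our last theorem shows that both terms in (3) are necessary. Take $K=q=1$, $x_0=0$, $\Sigma=I$ and Gaussian innovations. Let $A(z)$ be diagonal, with

$$A_{ii}(z)=\frac14+\frac14I(z>i)+\frac{\omega_i}{8\sqrt n},\qquad z_t=\lceil pt/n\rceil-\frac12+\xi_t, \tag{7}$$

where $\omega\in\{0,1\}^p$ and $\xi\in\{0,1\}^n$. For $L\ge\max(100,\log np)$, these models satisfy A1–A3. They satisfy A4 with probability at least $1-2npe^{-L^2/4}$.

**Theorem 3.** *Over the models (7), the maximum expected value of the loss in (3) is at least $1/(1024\,n)$ for every estimator, even one that observes $z_1,\dots,z_n$. It is at least $1/(256\,p)$ for every estimator that does not observe them, even one that knows the function $A$.*

For $p\ge n$, observing the switching variables can therefore improve the minimax rate by at most a power of $L$.

## 5. Tuning parameter selection and computation

The only input is the upper bound $L$, which determines $S$, $R$ and $\beta$. The procedure does not need $q$, the number of thresholds, or the case of A3 that holds.

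The quantization in Step 1 is a one-dimensional clustering problem, solved exactly by dynamic programming. Step 2 uses sorting and minimum spanning trees. Step 3 uses ridge regressions on designs of size $\lesssim n+p$, leading singular vectors, and scans over polynomially many level sets. Exact singular vectors are unnecessary, since the proof works for any unit vector $v$ with $\|v'G_a\|\ge\|G_a\|_{\rm op}/2$. The total number of arithmetic operations is polynomial in $n$, $p$ and $L$.

## 6. Discussion

Coefficient-specific thresholds make a TAR model larger, but they also let the data reveal what drives the switching. Once the variables $\hat J_{tg}$ are available, they can be compared with any observed series. The choice of a switching variable can thus be examined after the fit, and need not be made before it.

The results have limitations. The exponents $C_1$ and $C_2$ are large and have not been optimized. The theorems concern rates and polynomial-time attainability, and we report no numerical study. Our errors are averages, whereas [24] bounds the largest threshold error when the switching variable is observed, and allows heavier tails. We do not know whether several switching variables can be combined with non-monotone coefficients in polynomial time. Finally, forecasting needs a model for the future of $z_t$, which we have not specified.

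## Appendix

### Appendix 1: Some definitions

The sub-Gaussian norm of $X$ is $\sup_{r\ge1}r^{-1/2}(\mathbb E|X|^r)^{1/r}$. If $X$ is centered and this norm is at most $L$, then $\mathbb Ee^{\lambda X}\le e^{CL^2\lambda^2}$ for all $\lambda$, with $C$ universal.

For a matrix $M$ with singular values $\sigma_j$, put $\phi(M)=\sum_j\min(\sigma_j^2,1)$.

We use the following small-ball inequality [18, Corollary 2.4]. Let $\epsilon$ have independent centered entries with variance one and sub-Gaussian norm at most $L$. There is a universal $c_*>0$ such that, for every fixed matrix $M\ne0$ and vector $y$,

$$\mathbb P\big(\|M\epsilon-y\|<\tfrac12\|M\|\big)\le2\exp\Big(-\frac{c_*\|M\|^2}{L^4\|M\|_{\rm op}^2}\Big). \tag{8}$$

### Appendix 2: Technical lemmas

Assumptions A1–A3 are in force throughout. Lemmas 4–8 are deterministic.

Several of the devices are borrowed. Lemma 4 is a standard rounding argument; compare [2]. Low-rank approximation of monotone matrices is used in [4], and local spectral steps in [14, 17]. The landmarks of Lemma 6 adapt a rule from facility location [16], and joining facilities by a tree follows [8]. The recursion in Lemma 8 is of the kind used for orthogonal greedy algorithms [1].

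**Lemma 4.** *Let $v$ have at most $n$ entries. If $v\ge0$, then $v=\sum_U\alpha_U1_U/\sqrt{|U|}$, where $U$ ranges over the non-empty sets $\{v_t\ge u\}$ with $u>0$, and*

$$\alpha_U\ge0,\qquad\sum_U\alpha_U\le\sqrt{1+\log n}\,\|v\|.$$

*Consequently, for any $v$ and any seminorm $N$, we have $N(v)\lesssim\|v\|\max_UN(1_U)/\sqrt{|U|}$, where the maximum is over the level sets of $v$.*

*Proof of Lemma 4:* Sort the entries as $v_1\ge\dots\ge v_h\ge v_{h+1}=0$. Give the set $\{1,\dots,j\}$ the weight $(v_j-v_{j+1})\sqrt j$. The weights sum to

$$\sum_jv_j(\sqrt j-\sqrt{j-1})\le\|v\|\Big(\sum_{j\le h}1/j\Big)^{1/2}.$$

For the second claim, apply the first to the positive and negative parts of $v$. ∎

**Lemma 5.** *Let $\mathcal T\times\mathcal C$ be any rectangle, and let the functions $\psi_c$ be non-decreasing. Then $M=(\psi_c(\Theta^*_{tc}))_{t\in\mathcal T,c\in\mathcal C}$ satisfies $\|M\|_*\lesssim\|M\|$.*

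*Proof of Lemma 5:* Under A3(a), split the columns according to $g(c)$. Under A3(b), split the rows according to the interval containing $z_t$. This gives at most $L$ submatrices, each with monotone columns once its rows are sorted.

Split each submatrix into positive and negative parts, and then by the direction of the columns. Up to signs and reversal of the rows, it remains to treat a matrix $M$ with non-negative, non-increasing columns.

Apply Lemma 4 to each column. This writes $M$ as a convex combination of matrices $\tilde M$ whose columns have the form $\theta_c1_{\{1,\dots,u_c\}}$ and which satisfy $\|\tilde M\|^2\le(1+\log n)\|M\|^2$. By convexity, it suffices to bound $\|\tilde M\|_*$.

The binary expansion of $u_c$ partitions $\{1,\dots,u_c\}$ into intervals $(j2^b,(j+1)2^b]$, at most one for each $b$. For $0\le b\le a\le\log_2n$, let $M^{ab}$ keep the columns of $\tilde M$ with $2^a\le u_c<2^{a+1}$, and in them only the interval of length $2^b$. Then $\tilde M=\sum M^{ab}$, and

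$$\operatorname{rank}M^{ab}\le2^{a+1-b},\qquad\|M^{ab}\|^2\le2^{b-a}\|\tilde M\|^2.$$

Hence $\|M^{ab}\|_*\le\sqrt2\|\tilde M\|$. There are at most $(1+\log_2n)^2$ pairs $(a,b)$. ∎

**Lemma 6.** *Let $B$ be a layer. Suppose the rows, or the columns, of a binary matrix $B^*$ can be ordered so that its length is at most $S$. Let $W$ be the Hamming distance between $B$ and $B^*$. Then the matrix $B^0$ of Step 2 satisfies $d(B^0,B)\le28(W+S)$. Its rectangles have total size $\lesssim n+p$.*

*Proof of Lemma 6:* By symmetry, suppose the rows of $B^*$ can be so ordered, and call this the true order. Let $e_t$ be the distance between row $t$ of $B$ and row $t$ of $B^*$. Take $h=\lfloor W/S\rfloor+1$, so that $W\le hS\le W+S$. It suffices to find one candidate of length at most $62S$ within the stated distance of $B$.

If $a<2h$, repeat the row with the smallest $e_t$. This candidate has length zero. Its distance from $B$ is at most $2W+aS\le4(W+S)$.

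Now let $a\ge2h$. Cut the true order into consecutive groups with between $2h$ and $4h$ members. Consider a group with mean error $\bar e$, on which $B^*$ has length $S'$. At least $h$ of its members have error at most $2\bar e$. Every member therefore has $\rho_t\le e_t+S'+2\bar e$. Summing gives

$$\sum_t\rho_t\le3W+4hS. \tag{9}$$

The candidate for this $h$ is within distance $4\sum_t\rho_t\le28(W+S)$ of $B$.

We next bound its length. The sets $\mathcal N_l$ of distinct landmarks are disjoint, because $d(y_l,y_{l'})>4\max(\rho_l,\rho_{l'})$. Moreover, $\rho_t\ge\rho_l/2$ for every $t\in\mathcal N_l$. Otherwise $t$ would be scanned before $l$, and the landmark of $t$ would lie within $\rho_l+4\rho_t\le3\rho_l$ of $y_l$, so $l$ would not be a landmark.

Let $t(l)$ minimize $e_t$ over $\mathcal N_l$. These two facts and (9) give

$$\sum_l\rho_l\le\frac2h\sum_t\rho_t\le\frac{6W}h+8S,\qquad\sum_le_{t(l)}\le\frac Wh .$$

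Visit the landmarks in the true order of the rows $t(l)$. This path has length at most

$$S+2\sum_l(\rho_l+e_{t(l)})\le17S+14W/h\le31S.$$

The minimum spanning tree is no longer than this path. Its depth-first order has at most twice its length, so the candidate has length at most $62S$.

Finally, suppose $B^0$ comes with a row order. Each row lies in at most $2(1+\lceil\log_2a\rceil)$ rectangles. A column that changes value $r$ times lies in at most $1+r\lceil\log_2a\rceil$ rectangles. The changes total at most $62S$, and a layer has $n$ rows and at most $pL$ columns. This proves the size bound, and the case of a column order is the same. ∎

**Lemma 7.** *Let $\tilde\Theta$ have entries in $[-L,L]$, and put $V=\|\tilde\Theta-\Theta^*\|^2+n+p$. The initial design $\{\mathcal T_a\times\mathcal C_a\}$ has size $\lesssim n+p$ and covers each entry at most $L+1$ times. Moreover,*

$$\Theta^*=\Theta^0+\sum_aM_a+\Theta^*_{\mathcal S^c}, \tag{10}$$

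*where $\Theta^0$ is in its span, $M_a$ is supported on $\mathcal T_a\times\mathcal C_a$, and $\Theta^*_{\mathcal S^c}$ keeps the columns outside $\mathcal S$. These terms satisfy*

$$\sum_a\|M_a\|_*^2\lesssim V,\qquad\|\Theta^*_{\mathcal S^c}\|^2\le4V.$$

*Proof of Lemma 7:* The values $\ell_{cj}$ are averages of entries of $\tilde\Theta$, so all gaps are at most $2L$. There are therefore $\lesssim1$ non-empty layers, and Lemma 6 gives the size bound. Each coefficient belongs to at most $L$ layers, which gives the covering bound.

Let $\mathcal S^*$ be the set of coefficients that are not identically zero. In each equation, $\mathcal S^*\setminus\mathcal S$ has no more members than $\mathcal S\setminus\mathcal S^*$. The screening rule gives

$$\|\tilde\Theta_{\mathcal S^*\setminus\mathcal S}\|\le\|\tilde\Theta_{\mathcal S\setminus\mathcal S^*}\|\le\sqrt V,$$

and so $\|\Theta^*_{\mathcal S^c}\|\le2\sqrt V$.

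For $c\in\mathcal S$, put $\eta_c=\|\bar\Theta_c-\Theta^*_c\|$. Since $\Theta^*_c$ has at most $L+1$ values, $\eta_c\le2\|\tilde\Theta_c-\Theta^*_c\|$. Hence $\sum_c\eta_c^2\le4V$.

Fix a layer $(j,s)$, and let $B^*$ have the columns $b^*_{cj}=I(\Theta^*_c>\ell_{cj}-\delta_{cj}/2)$. We check that Lemma 6 applies to it.

- Under A3(b), sorting the rows by $z_t$ gives length at most $pL^2\le S$.
- Under A3(a), each column indicates a half-line in one switching variable. The columns form at most $2q$ chains under inclusion. Listing them chain by chain gives length at most $4qn\le S$.

Wherever $b_{cj}$ and $b^*_{cj}$ differ, $|\bar\Theta_{tc}-\Theta^*_{tc}|\ge\delta_{cj}/2$. Thus $\delta_{cj}^2\,d(b_{cj},b^*_{cj})\le4\eta_c^2$. The gaps in a layer are within a factor of two of each other. By Lemma 6, the columns $b^0_{cj}$ of $B^0$ therefore satisfy

$$\sum_{c\text{ in the layer}}\delta_{cj}^2\|b_{cj}-b^0_{cj}\|^2\le28(64V+4L^2S)\lesssim V. \tag{11}$$

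In what follows, sums over $j$ are restricted to $\delta_{cj}>1/n$. Define

$$\psi_{cj}(y)=\min\{(y-\ell_{c,j-1})_+,\delta_{cj}\},\qquad\psi_{c0}(y)=y-\ell_{c0}-\sum_j\psi_{cj}(y).$$

All these functions are non-decreasing and 1-Lipschitz. Applied entrywise, they give $\psi_{cj}(\bar\Theta_c)=\delta_{cj}b_{cj}$ and $0\le\psi_{c0}(\bar\Theta_c)\le L/n$.

Put $\Theta^0_c=\ell_{c0}1_{[n]}+\sum_j\delta_{cj}b^0_{cj}$ for $c\in\mathcal S$, and $\Theta^0_c=0$ otherwise. This array is in the span. For $c\in\mathcal S$,

$$\Theta^*_c-\Theta^0_c=\psi_{c0}(\Theta^*_c)+\sum_j\big\{\psi_{cj}(\Theta^*_c)-\delta_{cj}b^0_{cj}\big\}.$$

The first term has norm at most $\eta_c+L/\sqrt n$. The $j$-th term in braces has norm at most $\eta_c+\delta_{cj}\|b_{cj}-b^0_{cj}\|$.

Assign the first terms to the rectangle $[n]\times\mathcal S$. Cut each term in braces along the rectangles of its layer. This defines the $M_a$, and (11) gives $\sum_a\|M_a\|^2\lesssim V$. Since $B^0$ is constant on each of its rectangles, every $M_a$ has the form in Lemma 5. Hence $\|M_a\|_*\lesssim\|M_a\|$. ∎

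**Lemma 8.** *In the setting of Lemma 7, suppose A4 holds. For every $R\ge1$, the fit $\Theta^{(R)}$ after $R$ enlargements satisfies*

$$F(\Theta^{(R)})-F(\Theta^*)\lesssim R^{-1/3}V.$$

*Proof of Lemma 8:* Let $\Theta=\Theta^{(r)}$ be the fit after $r$ enlargements, with score $G$. Put $e_r=F(\Theta^{(r)})-F(\Theta^*)$ and $\gamma=e_r-e_{r+1}\ge0$.

The minimization of $F$ separates over equations. Comparison with zero shows that each equation contributes at most $nL^2$ to $F(\Theta)$. Its residual vector thus has norm at most $L\sqrt n$, and $\|\Theta_c\|\le nL$. It follows that

$$\|G_c\|^2\lesssim n\quad\text{for all }c. \tag{12}$$

Let $H$ lie in the enlarged span and have at most $L$ non-zero columns per equation. By A4,

$$F(\Theta+\lambda H)\le F(\Theta)-2\lambda\langle G,H\rangle+\lambda^2(L^3+1)\|H\|^2 .$$

Optimizing over $\lambda$ gives

$$\langle G,H\rangle^2\lesssim\gamma\|H\|^2. \tag{13}$$

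For the local splits, let $H_a=1_{U_a}1_{U_a}'G_a/|U_a|$, extended by zero. Lemma 4, applied to the seminorm $v\mapsto\|v'G_a\|$, gives

$$\|G_a\|_{\rm op}^2\lesssim\|H_a\|^2=\langle G,H_a\rangle.$$

For $H=\sum_aH_a$, the covering bound gives $\|H\|^2\le(L+1)\sum_a\|H_a\|^2$.

For the global split, put $\nu=N(1_U)/\sqrt{|U|}$. Let $H$ have columns $1_U\langle1_U,G_{(i,k_i)}\rangle/|U|$ at the coefficients $(i,k_i)$, and zero elsewhere. Then $\langle G,H\rangle=\|H\|^2=\nu^2$.

Applying (13) to these two choices of $H$ yields

$$\sum_a\|G_a\|_{\rm op}^2\lesssim\gamma,\qquad\nu^2\lesssim\gamma. \tag{14}$$

The score is orthogonal to the current span, which contains $\Theta$ and $\Theta^0$. By convexity of $F$ and (10),

$$e_r\le2\langle G,\Theta^*-\Theta\rangle=2\sum_a\langle G,M_a\rangle+2\langle G,\Theta^*_{\mathcal S^c}\rangle. \tag{15}$$

We bound three contributions to the right side.

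*Rectangles.* By Lemma 7 and (14), $\sum_a\langle G,M_a\rangle\le\sum_a\|G_a\|_{\rm op}\|M_a\|_*\lesssim\sqrt{\gamma V}$.

*Non-switching coefficients outside $\mathcal S$.* Their columns are $\theta_c1_{[n]}$, with $n\sum\theta_c^2\le4V$ and at most $L$ non-zero $\theta_c$ per equation. The set $[n]$ is a level set of every column of $G$. Their contribution is therefore at most

$$\sqrt{4V/n}\,\sqrt L\,N(1_{[n]})\le2\sqrt{LV}\,\nu\lesssim\sqrt{\gamma V}.$$

*Switching coefficients outside $\mathcal S$.* Call this set $\mathcal M$. By A4, $n|\mathcal M|/L\le4V$. The set has at most $L$ members per equation, so Lemma 4, (12) and (14) give

$$\|G_{\mathcal M}\|_{\rm op}^4\le\sum_{c,c'\in\mathcal M}\langle G_c,G_{c'}\rangle^2\le L\sum_{c\in\mathcal M}N(G_c)^2\lesssim|\mathcal M|\,n\nu^2\lesssim\gamma V.$$

Lemma 5 gives $\|\Theta^*_{\mathcal M}\|_*\lesssim\sqrt V$. This contribution is thus $\lesssim\gamma^{1/4}V^{3/4}$.

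Substituting in (15),

$$e_r\lesssim\gamma^{1/2}V^{1/2}+\gamma^{1/4}V^{3/4}. \tag{16}$$

We may assume $e_R>0$. For $r<R$ we then have $\gamma<e_r$, so (16) implies $e_r\lesssim V$, and hence $\gamma\lesssim V$. Using (16) again gives $e_r^4\lesssim\gamma V^3$. Therefore

$$V^{-3}\lesssim3\gamma/e_r^4\le e_{r+1}^{-3}-e_r^{-3}.$$

Summing over $r<R$ completes the proof. ∎

**Lemma 9.** *There is an event $\Omega$ of probability at least $1-e^{-(n+p)}$ on which A4 implies the following. For every integer $D\ge n+p$ and every design of size at most $D$, the fit $\Theta$ satisfies*

$$\|\Pi\Theta-\Theta^*\|^2\lesssim\{F(\Theta)-F(\Theta^*)\}_++D.$$

*Proof of Lemma 9:* The proof has four parts.

*Truncation.* If $\|A\|_{\rm op}\le L$, then for every matrix $M$,

$$\|\Pi M-A\|^2\le16L^2\phi(M-A). \tag{17}$$

To see this, write $M-A=E_1+E_2$, where $E_1$ carries the $r$ singular values that exceed one. Then $\phi(M-A)=r+\|E_2\|^2$. The matrix $A+E_1$ has at most $r$ singular values above $L$. So $\Pi(A+E_1)-A$ has rank at most $2r$ and operator norm at most $2L$.

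The map $\Pi$ is the projection onto a convex set, so $\|\Pi M-\Pi(A+E_1)\|\le\|E_2\|$. The left side of (17) is thus at most $16L^2r+2\|E_2\|^2$.

*A fixed regime sequence.* Condition on $Y_1$, and fix a deterministic sequence $w\in[m]^n$ of regimes. Let $x^w$ solve (1) with these regimes and with the same $Y_1$ and innovations as the data. Let $Y^w_t$ be its lag vectors and $\Theta^w$ its coefficient array. For a deterministic array $\Theta^\circ$, put

$$\Delta=\Theta^\circ-\Theta^w,\qquad Q=\sum_t\|\Delta_tY^w_t\|^2,\qquad Z=\sum_t\epsilon_t'\Sigma_{w_t}^{1/2}\Delta_tY^w_t .$$

Given $Y_1$, the vector $Y^w_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Successive conditioning gives $\mathbb E\exp(\lambda Z-CL^3\lambda^2Q)\le1$. Take $\lambda=1/(4CL^3)$. For $u>0$, with probability at least $1-e^{-u}$,

$$Z\le Q/4+4CL^3u. \tag{18}$$

Next stack $x^w_1,\dots,x^w_n$ as

$$x^w=\mathcal H\epsilon+\mu,\qquad\mathcal H=(I-\mathcal A)^{-1}\operatorname{diag}(\Sigma_{w_t}^{1/2}).$$

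Here $\mu$ is fixed, and $\mathcal A$ is strictly block lower triangular with $K$ block diagonals, each of operator norm at most $L$. Hence $\|\mathcal H^{-1}\|_{\rm op}\le\sqrt L(1+KL)\le L^3$.

Consider the times $t>K$ in one residue class modulo $K$. Their vectors $Y^w_t$ use disjoint coordinates of $x^w$. So $(\Delta_tY^w_t)_t=\mathcal Dx^w$ for a matrix $\mathcal D$ with $\phi(\mathcal D)=\sum_t\phi(\Delta_t)$, where $t$ runs over the class. Also $\phi(\mathcal{DH})\ge L^{-6}\phi(\mathcal D)$.

Choose a contraction $P$ such that $M=P\mathcal{DH}$ has the singular values of $\mathcal{DH}$ truncated at one. Then

$$\|M\|_{\rm op}\le1,\qquad\|M\|^2=\phi(\mathcal{DH}),\qquad Q\ge\|M\epsilon+P\mathcal D\mu\|^2.$$

By (8), $\phi(\mathcal{DH})\le4Q+L^4u/c_*$ with probability at least $1-2e^{-u}$. Summing over the classes, with probability at least $1-2Ke^{-u}$,

$$\sum_{t>K}\phi(\Delta_t)\lesssim Q+u. \tag{19}$$

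*Union bound.* A design can be recorded by listing the times and then the coefficients of each rectangle. There are thus at most $(n+p^2K+1)^D$ designs of size at most $D$. Each span has dimension at most $D$.

In each span, take an $(npL)^{-4}$-net of the ball of radius $nL\sqrt p$. By the volume bound, the nets can be chosen so that their union $\mathcal E_D$ is a deterministic set with $\log|\mathcal E_D|\lesssim D$. Also $m\le(pL^2+1)^q$, so $\log m\lesssim1$.

Let $\Omega$ be the event that (18) and (19) hold for all $D\ge n+p$, all $\Theta^\circ\in\mathcal E_D$ and all $w$, with

$$u=n\log m+\log|\mathcal E_D|+\log(2K+1)+D+1\lesssim D.$$

Its complement has probability at most $\sum_{D\ge n+p}e^{-D-1}\le e^{-(n+p)}$.

*The realized sequence.* Suppose that $\Omega$ occurs and A4 holds. Let $w$ be the regime sequence that actually occurred. Then $x^w=x$ and $\Theta^w=\Theta^*$, however $w$ was generated.

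A fit satisfies $F(\Theta)\le F(0)\le npL^2$, so it lies in the ball above. Choose $\Theta^\circ\in\mathcal E_D$ within $(npL)^{-4}$ of it. Since $\|Y_t\|\le L\sqrt{pK}$, we have $\mathrm{RSS}(\Theta^\circ)\le\mathrm{RSS}(\Theta)+1$. Together with $\|\Theta^*\|^2\le npL^2$, this gives

$$Q-2Z=\mathrm{RSS}(\Theta^\circ)-\mathrm{RSS}(\Theta^*)\le F(\Theta)-F(\Theta^*)+pL^2+1.$$

By (18), $Q\lesssim\{F(\Theta)-F(\Theta^*)\}_++D$.

By (17) and (19), the times $t>K$ contribute $\lesssim Q+D$ to $\|\Pi\Theta^\circ-\Theta^*\|^2$. The first $K$ times contribute at most $4KL^2p\lesssim D$. Finally, $\|\Pi\Theta-\Pi\Theta^\circ\|\le1$. ∎

### Appendix 3: Proof of main results

#### A.1. Proof of Theorem 1

Suppose that the event $\Omega$ of Lemma 9 occurs and that A4 holds. Let $E_k$ be the squared distance from $\Theta^*$ after $k$ rounds. Then $E_0\le npL^2$, and the input of every round has entries in $[-L,L]$.

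Each enlargement adds at most the size of the initial design plus $n+p$. The last design of a round therefore has size $\lesssim R(n+p)$. Lemma 9 holds for all designs at once, so it applies to this data-dependent one. Combining it with Lemma 8,

$$E_{k+1}\le L^{C_0}\big\{R^{-1/3}(E_k+n+p)+R(n+p)\big\},$$

where the universal integer $C_0$ does not depend on $R$.

Take $C_1=3C_0+3$ and $R=L^{C_1}$. Then

$$E_{k+1}\le E_k/L+2L^{4C_0+3}(n+p).$$

Since $np\le e^L$, we have $L^{-L}E_0\le L^2$. After $L$ rounds, $E_L\le L^{4C_0+4}(n+p)$. This is (3) with $C_2=4C_0+4$. ∎

#### A.2. Proof of Theorem 2

Call a coefficient *accurate* if $\|\hat\Theta_c-\Theta^*_c\|^2\le n/L^5$. By Theorem 1, at most $\beta$ coefficients are inaccurate.

Let $c$ be accurate. Its two-valued approximation is within $2\|\hat\Theta_c-\Theta^*_c\|$ of $\Theta^*_c$. The number of times at which this approximation errs by $1/(4L)$ or more is therefore at most

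$$64L^2\|\hat\Theta_c-\Theta^*_c\|^2\le64n/L^3<n/(4L). \tag{20}$$

If $c$ is not switching, it is not retained. Indeed, one of two values that are $1/(2L)$ apart must be at least $1/(4L)$ from the true constant, and by (20) that value is taken fewer than $n/(4L)$ times.

If $c$ is switching, each true level occurs at a time when the error is below $1/(4L)$. The two fitted values are then within $1/(4L)$ of the two levels, and $c$ is retained. Let $\sigma_c$ be the sign of its jump. Outside the times counted in (20), $b_c$ equals $I_{\cdot c}$ if $\sigma_c=1$, and $1-I_{\cdot c}$ if $\sigma_c=-1$.

Now let $c$ and $c'$ be accurate and switching. If $g(c)=g(c')$, the table of $(I_{\cdot c},I_{\cdot c'})$ has an empty off-diagonal cell, and both diagonal counts are at least $n/L$. If $g(c)\ne g(c')$, all four counts are at least $n/L$. By (20), estimation changes each count by less than $n/(2L)$. Hence

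$$s_{cc'}=\sigma_c\sigma_{c'}\,I\{g(c)=g(c')\}. \tag{21}$$

Every deleted triple must therefore contain an inaccurate coefficient. At most $3\beta$ coefficients are inaccurate or deleted.

By (21), the surviving accurate members of $\mathcal C_g$ lie in one class, and different values of $g$ give different classes. Each such class has more than $\beta$ members, by A5. Any other class consists of inaccurate coefficients and is discarded. This proves $\hat q=q$ and the first bound in (4).

Within a class we have $s_{cc_0}s_{c'c_0}=s_{cc'}$. By (21), $\sigma_cs_{cc_0}$ is the same for all its accurate members. After reversing the variable if necessary, these members satisfy $\hat I_{tc}=I_{tc}$ outside the times counted in (20). The second sum in (4) is thus at most

$$64L^2\|\hat\Theta-\Theta^*\|^2+n\beta\lesssim n+p.$$

The symmetric differences add at most $4n\beta$ to $\sum_{g,t}|\hat J_{tg}-J_{tg}|$, which proves (5).

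For the ranks, put $e_t=|\hat J_{tg}-J_{tg}|$. Suppose $\pi$ and $\hat\pi$ order $t$ and $t'$ differently, and $e_t\ge e_{t'}$. Then $|J_{tg}-J_{t'g}|\le2e_t$, and (6) gives

$$|\pi_t-\pi_{t'}|\le\frac{Ln}p\Big\{2e_t+L\Big(1+\frac pn\Big)\Big\}.$$

For a given $t$, the number of such $t'$ is at most twice the right side. By (5), the number of discordant pairs is $\lesssim(n/p)(n+p)$. The result follows because $|\hat\pi_t-\pi_t|$ is at most the number of discordant pairs that contain $t$. ∎

#### A.3. Proof of Theorem 3

All diagonal entries in (7) are at most $5/8$, so $\mathbb Ex_{t,i}^2\le2$. If the arrays of two such models differ by $\Delta$, their Kullback–Leibler divergence is

$$\tfrac12\sum_t\mathbb E\|\Delta_tx_{t-1}\|^2\le\|\Delta\|^2.$$

With $\xi$ fixed, the arrays form a $p$-dimensional cube with orthogonal edges of squared length $\tau=1/64$. With $\omega$ fixed, they form an $n$-dimensional cube with orthogonal edges of squared length $\tau=1/16$. By Pinsker's inequality, adjacent models in either cube have total variation distance at most $1/2$.

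We apply Assouad's argument. Project the estimation error on the edge directions and average over the cube. The two-point testing bound shows that each direction contributes at least $(\tau/8)(1-1/2)=\tau/16$. The average risks are thus at least $p/1024$ and $n/256$.

The sequence $z_t$ is fixed in the first cube, and the function $A$ is fixed in the second, so knowing them does not help. Dividing by $np$ completes the proof. ∎

### Appendix 4: A sufficient condition for bounded paths

**Lemma 10.** *Suppose A1 holds and $Y_1=0$. Suppose the companion matrices $\Phi_w$ of the regimes satisfy $\|\Phi_{w_1}\cdots\Phi_{w_h}\|_{\rm op}\le\kappa\varrho^h$ for all $h\ge0$ and all sequences of regimes, with $0<\varrho<1$. Let $\kappa$ also bound $\|\Sigma(z)\|_{\rm op}$ and the sub-Gaussian norms. Then, for any switching variables, with probability at least $1-1/(np)$,*

$$\max_{t,i}|x_{t,i}|\le C(\kappa,\varrho)\sqrt{\log(2npm)}.$$

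*Proof of Lemma 10:* Iterating (1) writes $x_{t,i}$ as a sum over $0\le h<t$ of linear forms in $\epsilon_{t-h}$. The $h$-th form is determined by the regimes at times $t-h,\dots,t$. It is therefore one of at most $m^{h+1}$ deterministic forms, each with sub-Gaussian norm at most $C(\kappa)\varrho^h$.

Take a union bound over $t$, $i$, $h$ and these forms. With the stated probability, every form with index $h$ is at most $C'(\kappa)\varrho^h\sqrt{(h+1)\log(2npm)}$ in absolute value. Summing over $h$ proves the claim. ∎

Since $\log m\le q\log(pL^2+1)$, the first part of A4 then holds once $L$ exceeds a constant multiple of $q+\log(np)$.
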